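# Optimal resolvent complexity of composite saddle-point and two-player Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, how many resolvent evaluations of each player's non-smooth term are needed to compute a $(\rho,\varepsilon)$-Nash equilibrium of a two-player composite game. The bounds are dimension-free and cover $0\le\varepsilon\le\rho D$, where $D$ bounds the initial distance to an equilibrium. All smoothness, convexity and monotonicity conditions are imposed on the whole space. Let $L_i$ be the Lipschitz constant of player $i$'s gradient in its own variable, and let $\ell$ be the smaller of the two coupling constants. For convex-concave saddle-point problems, and more generally for socially convex games, the answer is $\Theta(1+\sqrt{L_iD/\rho}+\ell D/\rho)$. This improves the bound of He and Monteiro by a factor that can exceed $\sqrt{L_i/\ell}$. For games that are only monotone, with no bound on the other coupling constant and with $\rho/D\le\ell\le\min\{L_1,L_2\}$, the answer is $\Theta(\sqrt{L_i\ell}\,D/\rho)$. The lower bounds hold for randomized algorithms that are given the entire smooth part of the game. One block-decomposition method attains them for both players at once, and its gradient counts are those of He and Monteiro without the logarithmic factor.

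**Keywords:** Nash equilibrium, saddle point, resolvent, lower complexity bound, block decomposition, method of multipliers.

**AMS subject classifications:** 90C60, 90C25, 47H05, 91A10, 65K15.

## 1 Introduction

Splitting methods access a non-smooth convex function $h$ through its resolvents $(I+\lambda\partial h)^{-1}$. When a resolvent requires an eigenvalue or singular value decomposition, these evaluations can dominate the running time. This paper studies how many of them are needed to solve a game.

The composite Nash equilibrium (CNE) problem asks for a pair $(x,y)$ such that

$$x\in\operatorname{Argmin}\{\Psi_1(\cdot,y)+g_1\},\qquad y\in\operatorname{Argmin}\{\Psi_2(x,\cdot)+g_2\},\tag{1}$$

where $\Psi_1,\Psi_2$ are differentiable and $g_1,g_2$ are proper closed convex. The case $\Psi_1=-\Psi_2$ is the composite saddle-point (CSP) problem. Let $L_1$ and $\ell$ be the Lipschitz constants of $\nabla_x\Psi_1$ in $x$ and in $y$, and let $L_2$ be that of $\nabla_y\Psi_2$ in $y$. He and Monteiro [7] gave an accelerated block-decomposition (BD) method for (1). When $L_i\ge2\ell$, it reaches a $(\rho,\varepsilon)$-Nash equilibrium after

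$$\mathcal O\Big(\sqrt{L_i\ell}\,\log(L_i/\ell)\,\max\{D^2/\varepsilon,\;D/\rho\}\Big)\tag{2}$$

gradient and resolvent evaluations for player $i$.

Two features of their work motivate ours. First, they need no bound on how $\nabla_y\Psi_2$ varies with $x$. Second, their method converges whenever the game is monotone (their condition A.3), but (2) is proved under a stronger convexity condition (their A.3').

We show that the optimal number of resolvent evaluations is different under the two conditions. Suppose that the conditions hold on the whole space, that $0\le\varepsilon\le\rho D$, and, for this summary, that $\rho/D\le\ell\le\min\{L_1,L_2\}$.

| Class of games | Optimal number of resolvents of $\partial g_i$ |
|---|---|
| CSP problems, or condition A.3' | $\Theta\big(\ell D/\rho+\sqrt{L_iD/\rho}\big)$ |
| Condition A.3 only | $\Theta\big(\sqrt{L_i\ell}\,D/\rho\big)$ |

In the first row the curvature $L_i$ drops out of the leading term, even for nonlinear coupling. In the second row it cannot be removed, even if the smooth part is an explicit quadratic game and all other computation is free. The obstruction is a monotone game in three scalar variables. It has coupling constant at most $\ell$, yet it acts like a bilinear term of size $\sqrt{L_i\ell}$.

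Section 2 defines the problem classes and states the results for all values of the Lipschitz constants. Section 3 proves the lower bound. Section 4 presents the matching method. Two technical lemmas are proved in the appendices.

### 1.1 Most closely related works

The method of [7] belongs to the BD framework of Monteiro and Svaiter [11]. Later work on the dependence on block constants has concentrated on gradient evaluations; see Wang and Li [16] and Luo, Rodomanov and Stich [10].

The closest recent result is that of Podlipnova et al. [13], who find the optimal separate gradient complexities of strongly convex-concave problems with nonlinear coupling. They show in particular that, when $L_1=L_2$, a term proportional to $\sqrt{L_1\ell}$ is unavoidable in the number of coupling gradients. Their composite terms are smooth, and the cost of each depends on its smoothness constant. Ours are arbitrary closed convex functions. We find that the mixed term is absent from the resolvent count of zero-sum games and present in that of monotone games.

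Lower bounds with a square-root curvature term or a linear coupling term are familiar from Ouyang and Xu [12], Zhang, Hong and Zhang [18], and Woodworth and Srebro [17]. Those results do not give the algorithm free access to the smooth part, and they do not treat general-sum games. Our use of rotational invariance against adaptive matrix-vector queries follows a standard pattern; see, e.g., [3].

For a strongly monotone and co-coercive operator, it is known that the number of resolvents can be reduced to the square root of the condition number [6, 19]. Lemma 4.1 below is a blockwise substitute for co-coercivity. The algorithm built on it combines four known tools:

- the BD step of [7, 11];
- the proximal method of multipliers [14];
- accelerated gradient sliding [8];
- recursive regularization [1, 4, 9].

The idea of saving projections by applying sliding to a Moreau envelope appears in [15].

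### 1.2 Notation and basic definitions

All spaces are Euclidean and finite dimensional. We write $z=(z_1,z_2)=(x,y)$ and

$$F=(F_1,F_2):=(\nabla_x\Psi_1,\nabla_y\Psi_2),\qquad g(z):=g_1(x)+g_2(y),$$

$$m(z,z'):=\langle F(z)-F(z'),z-z'\rangle .$$

The orthogonal projection onto a subspace $V$ is $\Pi_V$. A function is $K$-smooth if its gradient is $K$-Lipschitz. All constants hidden in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 The CNE problem and its resolvent complexity

The first subsection below fixes the problem classes and the model of computation. The second states the two main theorems.

### 2.1 Problem classes

Fix $L_1,L_2\ge0$, $0<\ell\le\ell'\le\infty$ and $D>0$. In [7], the constants $L_1,L_2,\ell$ are called $L_{xx},L_{yy},L_{xy}$, and $\ell'=\infty$. We consider the following conditions, each imposed on the whole space.

**(S)** The functions $\Psi_1(\cdot,y)$ and $\Psi_2(x,\cdot)$ are convex, and are $L_1$-smooth and $L_2$-smooth, respectively. The map $F_1$ is $\ell$-Lipschitz in $y$, and $F_2$ is $\ell'$-Lipschitz in $x$.

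**(M)** The map $F$ is monotone.

**(C)** The function $\Psi_1+\Psi_2$ is convex, and $\Psi_1(x,\cdot)$ and $\Psi_2(\cdot,y)$ are concave.

Conditions (M) and (C) are the global versions of A.3 and A.3' in [7]. Condition (C) is social convexity with equal weights [5]. It implies (M) by [7, Proposition A.1], and it holds for every CSP problem satisfying (S).

Let $\mathcal M$ be the class of instances of (1), in all dimensions, that satisfy (S) and (M) and have an equilibrium within distance $D$ of a given point $z^0$. Let $\mathcal C\subseteq\mathcal M$ be the subclass satisfying (C).

Following [7, Definition 2.1], we call $z=(x,y)\in\operatorname{dom}g$ a *$(\rho,\varepsilon)$-Nash equilibrium* if there is a vector $v$ with $\|v\|\le\rho$ such that, for all $z'=(x',y')$,

$$\Psi_1(x',y)+\Psi_2(x,y')+g(z')\ \ge\ \Psi_1(z)+\Psi_2(z)+g(z)+\langle v,z'-z\rangle-\varepsilon.\tag{3}$$

Every $v\in F(z)+\partial g(z)$ satisfies (3) with $\varepsilon=0$.

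An *$N$-resolvent algorithm for player $i$* is given $z^0$, all the constants, and complete descriptions of $\Psi_1$, $\Psi_2$ and $g_{3-i}$. It learns about $g_i$ only through at most $N$ evaluations of $(I+\lambda\partial g_i)^{-1}(w)$, where $\lambda>0$ and $w$ are chosen adaptively. It may be randomized, and its other computation is unrestricted.

### 2.2 Complexity bounds

Given $\rho>0$, set $\nu:=\rho/D$, $\tau:=\min\{L_1,L_2,\ell\}$ and

$$\omega_i:=\begin{cases}\ell&\text{for the class }\mathcal C,\\ \ell+\min\{\ell',\sqrt{L_i\tau}\}&\text{for the class }\mathcal M.\end{cases}$$

Define

$$\mathcal R_i:=1+\sqrt{\frac{L_i}{\nu}}+\frac{\omega_i}{\nu},\qquad \mathcal G_i:=1+\sqrt{\frac{L_i}{\nu}}+\frac{\ell+\sqrt{L_i\ell}}{\nu}.$$

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. Fix either class, a player $i$, and tolerances $\rho>0$ and $0\le\varepsilon\le\rho D$. Suppose that $N+1\le c\,\mathcal R_i$. Then, for every $N$-resolvent algorithm for player $i$ and every $\delta>0$, the class contains an instance on which the output is a $(\rho,\varepsilon)$-Nash equilibrium with probability at most $\delta$.*

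*In this instance $\Psi_1$ and $\Psi_2$ are quadratic, $g_{3-i}=0$, and $g_i$ is a linear function plus the indicator of a subspace. For the class $\mathcal C$, the instance is a CSP problem.*

**Theorem 2.2.** *Fix either class and $\rho>0$. There is a deterministic algorithm which, given the constants of the class, computes for every instance a point $z$ and a vector $v\in F(z)+\partial g(z)$ with $\|v\|\le\rho$. For both $i=1$ and $i=2$, it uses $\mathcal O(\mathcal R_i)$ resolvents of $\partial g_i$ and $\mathcal O(\mathcal G_i)$ evaluations of $F_i$. It needs no other access to the instance.*

We make three remarks. First, the resolvent complexity is $\Theta(\mathcal R_i)$ throughout the range $0\le\varepsilon\le\rho D$, so the term $D^2/\varepsilon$ in (2) is unnecessary. Second, there is no trade-off between the players, since one run is optimal for both. Third, the reverse coupling constant $\ell'$, which plays no role in [7], governs the passage between the two rows of the table in Section 1. When $\ell\le\min\{L_1,L_2\}$, the coefficient $\omega_i$ for $\mathcal M$ grows like $\ell'$ until it saturates at $\sqrt{L_i\ell}$.

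The scope of the theorems is limited in three ways. Theorem 2.2 evaluates $F$ outside $\operatorname{dom}g$, so it needs the global conditions above, whereas [7] requires A.3 or A.3' only on $\operatorname{dom}g$. Theorem 2.1 uses unbounded domains, and it makes no claim about the gap function on bounded ones. Finally, we do not claim that $\mathcal G_i$ is optimal.

## 3 A lower bound on the number of resolvent evaluations

This section proves Theorem 2.1. The first subsection turns a small quadratic game into a hard instance. The second applies this construction to three games.

### 3.1 From a quadratic game to a hard instance

We use the following fact about linear systems, proved in Appendix A.

**Lemma 3.1.** *Fix $q\in(0,1)$, an integer $M\ge0$ and $\delta>0$. Let $e\in\mathbb R^n$ be a unit vector, let $U$ be a Haar-distributed orthogonal matrix, and put*

$$\xi:=\sqrt{1-q^2}\,(I-qU)^{-1}e .$$

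*Suppose that a randomized procedure outputs $h$ after $M$ adaptive products of $U$ or $U^\top$ with vectors. Then, with probability tending to one as $n\to\infty$,*

$$\big|\|\xi\|-1\big|\le\delta\qquad\text{and}\qquad\|h-\xi\|\ge q^{M+1}-\delta .$$

A *base game for player $i$* consists of the following data:

- quadratic forms $\psi_1,\psi_2$ satisfying (S) and (M);
- a scalar variable $t$ controlled by player $i$;
- a point $\bar z$ at which $\partial_t\psi_i=1$, while every other derivative of a player's cost in one of its own variables is zero.

We write $\bar t$ for the $t$-coordinate of $\bar z$, and $K:=\partial_t^2\psi_i$.

**Proposition 3.2.** *Suppose that a base game and a number $P>0$ satisfy*

$$P\|\bar z\|\le D/2,\qquad P^2|\bar t|\le8\rho D,\qquad 8K\varepsilon\le P^2.\tag{4}$$

*If $2N+1\le P/(128\rho)$, then every $N$-resolvent algorithm for player $i$ succeeds with arbitrarily small probability on some instance in $\mathcal M$. This instance has the form described in Theorem 2.1, and it is a CSP problem if $\psi_1=-\psi_2$.*

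*Proof.* Put $q:=1-32\rho/P\in[3/4,1)$, and take $e,U,\xi$ as in Lemma 3.1. Set

$$Q:=I-qU,\qquad b:=P\sqrt{1-q^2}\,e,\qquad\theta:=[2(1+q^2)]^{-1/2}\ge\tfrac12 .$$

Then $Q^{-1}b=P\xi$.

*The instance.* Obtain $\Psi_1,\Psi_2$ from $\psi_1,\psi_2$ by replacing each scalar variable with a vector in $\mathbb R^n$ and each product with an inner product. Give player $i$ one more variable $u\in\mathbb R^n$, on which $\Psi_1$ and $\Psi_2$ do not depend. These operations preserve (S), (M) and the zero-sum property.

Expanding the squares shows that

$$W\eta:=\theta\big((qI+U^\top)\eta,\;Q^\top\eta\big)$$

is an isometric embedding of $\mathbb R^n$ into the $(u,t)$-space. Let $z^0=0$ and $g_{3-i}=0$. Let $g_i$ equal $-\langle b,qu+t\rangle/(1+q^2)$ when $(u,t)\in\operatorname{range}W$, and $+\infty$ otherwise.

Only this subspace depends on $U$. A resolvent of $\partial g_i$ applies $WW^\top$ to a known translate of $(u,t)$, and

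$$W^\top(u,t)=\theta\big(qu+t+U(u-qt)\big).$$

It can therefore be simulated by two products with $U$ or $U^\top$.

If $(u,t)=W\eta$, then $t=\theta Q^\top\eta$ and $qu+t=\theta(1+q^2)\eta$. Hence every $t\in\mathbb R^n$ has exactly one feasible partner $u$, and on the feasible subspace

$$g_i=-\langle P\xi,t\rangle,\qquad\|(u,t)\|=\|\eta\|\le\frac{2\|t\|}{1-q}=\frac{P}{16\rho}\|t\|.\tag{5}$$

*An equilibrium near the origin.* Replace each coordinate of $\bar z$ by its product with the vector $P\xi$, and append the feasible $u$. At the resulting point $z^*$ we have $\nabla_t\Psi_i=P\xi$, and all other components of $F$ vanish. By (5) and the convexity of each player's problem, $z^*$ is an equilibrium. By (4) and (5),

$$\|z^*\|^2\le\|\xi\|^2\Big[P^2\|\bar z\|^2+\Big(\frac{P^2\bar t}{16\rho}\Big)^2\Big]\le\frac{D^2}{2}\|\xi\|^2 .$$

So the instance belongs to $\mathcal M$ with probability tending to one.

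*An approximate equilibrium reveals $\xi$.* Let $z$ be the output of the algorithm, and put $\pi:=\nabla_t\Psi_i(z)$. Computing $\pi$ requires no access to $U$. Suppose that $z$ is a $(\rho,\varepsilon)$-Nash equilibrium. In (3), let player $i$ change $t$ by $d\in\mathbb R^n$ and adjust $u$ to remain feasible. By (5),

$$\langle\pi-P\xi,d\rangle+\frac K2\|d\|^2\ge-\frac P{16}\|d\|-\varepsilon .$$

Take $d$ opposite to $\pi-P\xi$ and optimize its length. With (4), this gives

$$\|\pi-P\xi\|\le\frac P{16}+\sqrt{2K\varepsilon}\le\frac9{16}P .$$

On the other hand, $q^{2N+1}\ge1-32(2N+1)\rho/P\ge3/4$. Lemma 3.1, with $M=2N$ and $h=\pi/P$, shows that the probability of success tends to zero. Averaging over $U$ gives the required fixed instance for large $n$. □

### 3.2 Three base games

*Proof of Theorem 2.1.* We give one base game for each term of $\mathcal R_i$. In all three, the opponent of player $i$ controls a single variable $r$. It suffices to verify (4) when $P\ge128\rho$, because Proposition 3.2 is applied only in that case.

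*Curvature.* If $L_i>0$, let $\psi_i=-\psi_{3-i}=L_it^2/2$ and $\bar z=(\bar r,\bar t)=(0,1/L_i)$. Then $K=L_i$. Take $P=\sqrt{8L_i\rho D}$. The second condition in (4) holds with equality, and the third holds because $\varepsilon\le\rho D$. The first follows from $P\|\bar z\|=8\rho D/P$. Here $P/\rho=\sqrt{8L_i/\nu}$.

*Bilinear coupling.* Let $\psi_i=-\psi_{3-i}=\ell rt$ and $\bar z=(1/\ell,0)$. Then $K=\bar t=0$, and $P=\ell D/2$ satisfies (4). Here $P/\rho=\ell/(2\nu)$.

*One-sided coupling.* This game is used only for $\mathcal M$. If $\tau<128\nu$, then $\sqrt{L_i\tau}/\nu\le12\sqrt{L_i/\nu}$, and the first two games suffice. Otherwise put

$$\sigma:=\frac\tau2,\qquad K:=\min\Big\{\frac{L_i}2,\frac{\ell'^2}{4\tau}\Big\},\qquad\kappa_1:=0,\qquad\kappa_2:=2\sqrt{K\sigma}.$$

Let player $i$ control $(s,t)$, and define

$$\psi_i=\tfrac12\big(\sqrt K\,t-\sqrt\sigma\,s\big)^2-\sigma rs+\kappa_i\,rt,\qquad\psi_{3-i}=\tfrac\sigma2r^2-\sigma rs+\kappa_{3-i}\,rt.\tag{6}$$

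The derivatives of the costs in the players' own variables are

$$\begin{aligned}\partial_r\psi_{3-i}&=\sigma(r-s)+\kappa_{3-i}\,t,\\ \partial_s\psi_i&=\sigma(s-r)-\sqrt{K\sigma}\,t,\\ \partial_t\psi_i&=Kt-\sqrt{K\sigma}\,s+\kappa_i\,r.\end{aligned}$$

Their inner product with $(r,s,t)$ equals $(\sqrt\sigma(r-s)+\sqrt K\,t)^2$, so (M) holds.

The own-variable smoothness constants are $K+\sigma\le L_i$ and $\sigma\le L_{3-i}$. The coupling constant of player 1 is $\sigma\le\ell$, and that of player 2 is $\sqrt{\sigma^2+4K\sigma}\le\ell'$. Hence (S) holds.

At $(r,s,t)=(1,1,0)$ the three derivatives equal $(0,0,\pm\sqrt{K\sigma})$. We may therefore take $\bar z=\pm(1,1,0)/\sqrt{K\sigma}$. The number $P=D\sqrt{K\sigma/8}$ satisfies (4), because $\bar t=0$ and $\sigma\ge64\nu$. Moreover,

$$\sqrt{K\sigma}\ge\tfrac13\min\{\ell',\sqrt{L_i\tau}\}.$$

For each class, the largest available value of $P/\rho$ is thus at least an absolute multiple of $\mathcal R_i-1$. For small enough $c$, the inequality $N+1\le c\,\mathcal R_i$ implies $2N+1\le P/(128\rho)$ for this value. Proposition 3.2 completes the proof. □

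In the game (6), the players can move together along the line $r=s$, $t=0$ without changing $\partial_r\psi_{3-i}$ or $\partial_s\psi_i$. This motion changes $\partial_t\psi_i$ at the rate $\sqrt{K\sigma}$. The next section shows that (C) excludes such behavior, and that (M) allows nothing worse.

## 4 An optimal BD method of multipliers

This section proves Theorem 2.2. We first bound the variation of $F_i$, then analyze a single BD step, and finally assemble the steps.

We may assume that $\ell\ge\nu$. Otherwise, replace $\ell$ by $\nu$ and $\ell'$ by $\max\{\ell',\nu\}$. The new values of $\mathcal R_i$ and $\mathcal G_i$ are then $\mathcal O(1+\sqrt{L_i/\nu})$, which is within the claimed bounds.

### 4.1 An estimate for the partial gradients

**Lemma 4.1.** *In either class, if $\omega_i<\sqrt{L_i\ell}$, then for all $z,z'$,*

$$\|F_i(z)-F_i(z')\|\le4\sqrt{L_i\,m(z,z')}+\omega_i\|z-z'\|.\tag{7}$$

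*Proof.* Monotonicity between $(x',y+d)$ and $(x,y)$ gives

$$\langle F_2(x,y)-F_2(x',y),d\rangle\le L_1\|x-x'\|^2+\ell\|x-x'\|\|d\|+L_2\|d\|^2 .$$

Taking $\|d\|=\|x-x'\|$ shows that $F$ is Lipschitz even when $\ell'=\infty$. Convolving $\Psi_1,\Psi_2$ with a smooth, compactly supported density preserves (S), (M) and (C). By passing to the limit, we may therefore assume that both functions are infinitely differentiable.

At a fixed point, write

$$J=F'=\begin{pmatrix}A_1&B\\C&A_2\end{pmatrix},\qquad S=\frac{J+J^\top}2\succeq0 .$$

Here $0\preceq A_i\preceq L_iI$ and $\|B\|\le\ell$. For a vector $h=(h_1,h_2)$, put $\alpha=\langle Sh,h\rangle$ and $a_i=\langle A_ih_i,h_i\rangle$. The Cauchy–Schwarz inequality for $S$ and for $A_i$ gives $\|(Sh)_i\|\le\sqrt{L_i\alpha}$ and $\|A_ih_i\|\le\sqrt{L_ia_i}$. Since

$$(Jh)_1=A_1h_1+Bh_2,\qquad(Jh)_2=2(Sh)_2-A_2h_2-B^\top h_1,$$

we obtain

$$\|(Jh)_i\|\le2\sqrt{L_i\alpha}+\sqrt{L_ia_i}+\ell\|h\|.\tag{8}$$

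We claim that $\|(Jh)_i\|\le4\sqrt{L_i\alpha}+\omega_i\|h\|$. There are three cases.

*The class is $\mathcal C$.* Put $\chi=\langle h_1,(B+C^\top)h_2\rangle$, so that $\alpha=a_1+a_2+\chi$. The Hessian of $\Psi_1+\Psi_2$ is positive semidefinite, while $\nabla^2_{xx}\Psi_2$ and $\nabla^2_{yy}\Psi_1$ are negative semidefinite. Hence $a_1+a_2+2\chi\ge0$, that is, $a_1+a_2\le2\alpha$. The claim follows from (8).

*The class is $\mathcal M$ and $\omega_i=\ell+\ell'$.* The claim follows from $\|(Sh)_i\|\le\sqrt{L_i\alpha}$ and $\|J-S\|\le(\ell+\ell')/2$.

*The class is $\mathcal M$ and $\omega_i=\ell+\sqrt{L_i\tau}$.* The hypothesis forces $\tau<\ell$, so $\tau=\min\{L_1,L_2\}$. The triangle inequality for the seminorm defined by $S$ gives $|\sqrt{a_1}-\sqrt{a_2}|\le\sqrt\alpha$. Therefore $\sqrt{a_i}\le\sqrt\alpha+\sqrt\tau\|h\|$, and the claim follows from (8).

To obtain (7), integrate the claim along the segment from $z'$ to $z$ with $h=z-z'$, and use the concavity of the square root. □

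For $0\le\mu\le\ell$, define

$$\gamma_i(\mu):=\begin{cases}(\omega_i+\sqrt{L_i\mu})^{-1}&\text{if }\mu>0\text{ and }\omega_i<\sqrt{L_i\ell},\\0&\text{otherwise.}\end{cases}$$

The algorithm works with pairs $(z,a)$, in which $a$ estimates a value of $F$. We write

$$[z]:=(z,F(z)),\qquad\|(z,a)\|_\mu^2:=\|z\|^2+\sum_{i=1}^2\gamma_i(\mu)^2\|a_i\|^2 .$$

For $0<\mu\le\ell$ we have

$$\mu\gamma_i(\mu)\le1,\qquad\|\cdot\|_\mu\le\|\cdot\|_{\mu/2}\le\sqrt2\,\|\cdot\|_\mu.\tag{9}$$

Lemma 4.1 and the Cauchy–Schwarz inequality give

$$\gamma_i(\mu)^2\|F_i(z)-F_i(z')\|^2\le17\big(\|z-z'\|^2+m(z,z')/\mu\big).$$

Consequently,

$$\|[z]-[z']\|_\mu^2\le36\big(\|z-z'\|^2+m(z,z')/\mu\big).\tag{10}$$

### 4.2 A BD step with multipliers

The subproblems of a step are solved by the following lemma, proved in Appendix B. Results of the type in part (a) are known; see [9].

**Lemma 4.2.** *Let $\Phi=\phi_1+\phi_2$ be $1$-strongly convex with minimizer $\bar w$. Assume that $\phi_1$ is convex and $K_1$-smooth with $K_1\ge1$, and that $\phi_2$ is proper closed convex. From any point $w$, one can compute $\tilde w$ and $v\in\partial\Phi(\tilde w)$ such that*

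$$\|v\|\le\tfrac15\|w-\bar w\|\le\tfrac14\|\tilde w-w\|.$$

*This takes $\mathcal O(\sqrt{K_1})$ evaluations of $\nabla\phi_1$, together with either*

*(a) $\mathcal O(\sqrt{K_1})$ resolvents of $\partial\phi_2$; or*

*(b) $\mathcal O(\sqrt{K_2})$ evaluations of $\nabla\phi_2$, if $\phi_2$ is $K_2$-smooth with $K_2\ge K_1$.*

Set $\lambda:=1/(4\ell)$. The step below is applied to a regularized map $G=F+\mu(\cdot-z^c)$, where $0\le\mu\le\ell$ and $z^c$ is a given center.

---

**[BD step] for $G$, from a point $z=(x,y)$ and a multiplier $p$:**

0) Set $\beta_i=\gamma_i(\mu)^2/\lambda$ for $i=1,2$.

1) For $i=1$ and then $i=2$, compute $\tilde z_i,\hat z_i,p_i^+$ such that

$$p_i^+\in\partial g_i(\hat z_i),\qquad\tilde z_i-\hat z_i=\beta_i(p_i^+-p_i),\tag{11}$$

$$\|\lambda(\widehat G_i+p_i^+)+\tilde z_i-z_i\|\le\tfrac14\|\tilde z_i-z_i\|,\tag{12}$$

where $\widehat G_1=G_1(\tilde x,y)$ and $\widehat G_2=G_2(\tilde x,\tilde y)$.

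2) Set $z^+=z-\lambda(G(\tilde z)+p^+)$. Return $\tilde z$ and the new state $(z^+,p^+)$.

**end**

---

When $\beta_1=\beta_2=0$, the multiplier $p$ is not used, and this is a step of the framework in [7, 11].

**Lemma 4.3.** *A BD step can be performed with $\mathcal O(1+\sqrt{L_i/\ell})$ evaluations of $F_i$. The number of resolvents of $\partial g_i$ is $\mathcal O(1+\sqrt{L_i/\ell})$ if $\mu=0$, and $\mathcal O((\omega_i+\sqrt{L_i\mu})/\ell)$ if $\mu>0$.*

*Proof.* As a function of $\tilde z_i$, the vector $\lambda\widehat G_i+\tilde z_i-z_i$ is the gradient of a function $f$ that is $1$-strongly convex and $(2+L_i/\ell)$-smooth.

If $\beta_i=0$, apply Lemma 4.2(a) to $f+\lambda g_i$, starting from $z_i$. This yields (11) and (12) with $\hat z_i=\tilde z_i$. If also $\mu>0$, then $\omega_i\ge\sqrt{L_i\ell}$, so $1+\sqrt{L_i/\ell}\le2\omega_i/\ell$.

If $\beta_i>0$, consider the shifted Moreau envelope

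$$E(w):=\min_{w'}\Big\{g_i(w')+\frac1{2\beta_i}\|w+\beta_ip_i-w'\|^2\Big\}.$$

It is convex and $(1/\beta_i)$-smooth. At $w=\tilde z_i$, one resolvent gives the minimizer $\hat z_i$ and the gradient $p_i^+=\nabla E(\tilde z_i)$, and these satisfy (11). Thus (12) follows from Lemma 4.2(b) applied to $f+\lambda E$ from $z_i$, with the two summands ordered by their smoothness constants. The constant of $\lambda E$ may be taken to be

$$\max\{1,\lambda^2/\gamma_i(\mu)^2\}\le(\omega_i+\sqrt{L_i\mu})^2/\ell^2 .\qquad\square$$

**Lemma 4.4.** *A BD step satisfies $\|z^+-\tilde z\|\le\frac12\|\tilde z-z\|$. Moreover, if $\bar p\in\partial g(\bar z)$, then*

$$\|(z-\bar z,p-\bar p)\|_\mu^2-\|(z^+-\bar z,p^+-\bar p)\|_\mu^2\ \ge\ 2\lambda\langle G(\tilde z)+\bar p,\tilde z-\bar z\rangle+\tfrac34\|\tilde z-z\|^2.\tag{13}$$

*Proof.* The first assertion follows from (12) and the bound $\lambda\|G(\tilde z)-\widehat G\|\le\frac14\|\tilde y-y\|$. Expanding squares gives

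$$\|z-\bar z\|^2-\|z^+-\bar z\|^2=2\lambda\langle G(\tilde z)+p^+,\tilde z-\bar z\rangle+\|z-\tilde z\|^2-\|z^+-\tilde z\|^2 .$$

By (11) and the monotonicity of $\partial g_i$,

$$\begin{aligned}2\lambda\langle p_i^+-\bar p_i,\tilde z_i-\bar z_i\rangle&\ge2\lambda\beta_i\langle p_i^+-\bar p_i,p_i^+-p_i\rangle\\&\ge\gamma_i(\mu)^2\big(\|p_i^+-\bar p_i\|^2-\|p_i-\bar p_i\|^2\big).\end{aligned}$$

These relations together imply (13). □

Write $T:=F+\partial g$. This operator is maximal monotone, and its zeros are the equilibria.

**Proposition 4.5.** *Let $0<\mu\le\ell$, and let $\bar z$ be the zero of $T+\mu(\cdot-z^c)$. From any pair $\mathbf w=(z,a)$, one can compute a pair $\mathbf w'$ with*

$$\|\mathbf w'-[\bar z]\|_\mu\le\tfrac1{28}\|\mathbf w-[\bar z]\|_\mu .$$

*This takes $\mathcal O(\omega_i/\mu+\sqrt{L_i/\mu})$ resolvents of $\partial g_i$ and $\mathcal O((\ell+\sqrt{L_i\ell})/\mu)$ evaluations of $F_i$.*

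*Proof.* Put $\bar p=-G(\bar z)\in\partial g(\bar z)$. Perform $k$ BD steps starting from $z$ and $p=-a-\mu(z-z^c)$. Let $\mathbf w'$ be the average of the resulting pairs $[\tilde z^1],\dots,[\tilde z^k]$. By (9),

$$\|(z-\bar z,p-\bar p)\|_\mu\le2\|\mathbf w-[\bar z]\|_\mu .$$

By (10), the inner product in (13) is at least $\mu\|[\tilde z]-[\bar z]\|_\mu^2/36$. Summing (13) over the steps and using convexity, we obtain

$$\|\mathbf w'-[\bar z]\|_\mu^2\le\frac{288\,\ell}{\mu k}\,\|\mathbf w-[\bar z]\|_\mu^2 .$$

Take $k=\lceil288\cdot28^2\,\ell/\mu\rceil$ and apply Lemma 4.3. □

We refer to this computation as a *reduction* for the operator $T+\mu(\cdot-z^c)$.

### 4.3 The complete method

The next lemma is the usual estimate behind recursive regularization [1, 4, 9].

**Lemma 4.6.** *Let $T_0$ be maximal and $\mu$-strongly monotone, with $\mu>0$. Given points $w^j$, put $T_{j+1}=T_j+2^j\mu(\cdot-w^j)$, and let $\bar w^j$ be the zero of $T_j$. Then*

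$$\|\bar w^{j+1}-w^j\|^2+\|\bar w^{j+1}-\bar w^j\|^2\le\|w^j-\bar w^j\|^2.\tag{14}$$

*If $\|w^j-\bar w^j\|\le4^{-j}\delta$ for all $j<k$, then $\|\bar w^k-\bar w^0\|\le\frac43\delta$, and $T_0(\bar w^k)$ contains a vector of norm at most $\frac83\mu\delta$.*

*Proof.* Monotonicity of $T_j$ gives $\langle w^j-\bar w^{j+1},\bar w^{j+1}-\bar w^j\rangle\ge0$, which is equivalent to (14). The triangle inequality then gives the bound on $\|\bar w^k-\bar w^0\|$, and also $\|\bar w^k-w^j\|\le\frac43\,4^{-j}\delta$ for $j<k$. Finally, $T_0(\bar w^k)$ contains $\sum_{j<k}2^j\mu(w^j-\bar w^k)$. □

The method first lowers the regularization, in order to estimate the multipliers. It then raises it again, in order to obtain a small residual.

---

**[BD-MM] A BD method of multipliers for (1):**

0) Let $k$ be the least integer such that $\mu:=2^{-k}\ell\le\nu/36$. Perform one BD step for $G=F$ from $z^0$, and set $\mathbf w=[\tilde z]$.

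1) For $j=0,\dots,k$, replace $\mathbf w$ by the result of a reduction for $T+2^{-j}\ell(\cdot-z^0)$. Call the final pair $\mathbf w^0$, and set $T_0=T+\mu(\cdot-z^0)$.

2) For $j=0,\dots,k-1$, let $w^j$ be the first component of $\mathbf w^j$, and set $T_{j+1}=T_j+2^j\mu(\cdot-w^j)$. Obtain $\mathbf w^{j+1}$ from $\mathbf w^j$ by a reduction for $T_{j+1}$.

3) Perform one BD step for $G=F$ from the first component $w^k$ of $\mathbf w^k$. Output $\tilde z$ and $v=F(\tilde z)+p^+$.

**end**

---

Step 2 is well defined, because $T_{j+1}$ has the form $T+2^{j+1}\mu(\cdot-z^c)$ with $2^{j+1}\mu\le\ell$.

*Proof of Theorem 2.2.* We first record how the pair $[\bar z]$ moves when regularization is added. Let $\bar z$ be a zero of $T'$, where $T'$ is $T$ or one of the $T_j$. Let $\bar z'$ be the zero of $T'+\mu'(\cdot-z)$, where $0<\mu'\le\ell$. Since $T'-F$ is monotone,

$$\|\bar z'-\bar z\|^2+m(\bar z',\bar z)/\mu'\le\langle z-\bar z,\bar z'-\bar z\rangle .$$

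Together with (10), this gives

$$\|\bar z'-\bar z\|\le\|z-\bar z\|,\qquad\|[\bar z']-[\bar z]\|_{\mu'}\le6\|z-\bar z\|.\tag{15}$$

*Step 0.* Let $z^*$ be an equilibrium with $\|z^0-z^*\|\le D$. Apply (13) with $\bar z=z^*$ and $\bar p=-F(z^*)$. It gives $m(\tilde z,z^*)\le2\ell D^2$ and $\|\tilde z-z^0\|\le2D/\sqrt3$. By (10), $\|\mathbf w-[z^*]\|_\ell\le18D$.

*Step 1.* Suppose that the reduction with modulus $\mu'=2^{-j}\ell$ starts within $18D$ of $[z^*]$ in the seminorm $\|\cdot\|_{\mu'}$. By (15), its target is within $6D$ of $[z^*]$. The reduction therefore starts within $24D$ of its target, and ends within $D$ of the target and within $7D$ of $[z^*]$. By (9), the next reduction again starts within $18D$ of $[z^*]$. Writing $\bar w^j$ for the zero of $T_j$, we conclude that $\|\mathbf w^0-[\bar w^0]\|_\mu\le D$.

*Step 2.* We show by induction that

$$\|\mathbf w^j-[\bar w^j]\|_{2^j\mu}\le4^{-j}D .$$

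If this holds for $j$, then (15) and (9) give $\|\mathbf w^j-[\bar w^{j+1}]\|_{2^{j+1}\mu}\le7\cdot4^{-j}D$. The reduction divides this bound by $28$, which proves the claim for $j+1$.

By (15), $\|\bar w^0-z^0\|\le2D$. Lemma 4.6 now yields $\bar p\in\partial g(\bar w^k)$ with

$$\|F(\bar w^k)+\bar p\|\le\tfrac83\mu D+\mu\|\bar w^k-z^0\|\le6\mu D .$$

*Step 3.* Put $\delta=\mu D/\ell=2^{-k}D$ and $d=\|\tilde z-w^k\|$. Then $\|w^k-\bar w^k\|\le\delta$. Inequality (13) at $(\bar w^k,\bar p)$ and the monotonicity of $F$ give

$$\tfrac34d^2\le\delta^2+3\delta(d+\delta),$$

so $d\le6\delta$. In this step $\hat z=\tilde z$, and hence $v\in F(\tilde z)+\partial g(\tilde z)$. By the first assertion of Lemma 4.4,

$$\|v\|=\|w^k-z^+\|/\lambda\le6\ell d\le36\mu D\le\rho .$$

*Cost.* Steps 1 and 2 each use every modulus in $\{\mu,2\mu,\dots,\ell\}$ at most once, and $\mu>\nu/72$. The costs in Proposition 4.5 therefore form geometric series. They sum to $\mathcal O(\mathcal R_i)$ resolvents and $\mathcal O(\mathcal G_i)$ evaluations of $F_i$. Steps 0 and 3 add $\mathcal O(1+\sqrt{L_i/\ell})$ to each count, which is within both bounds because $\ell\ge\nu$. □

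## A Proof of Lemma 3.1

All limits below are in probability as $n\to\infty$. The history of the procedure includes its random seed.

By subtracting known components and rescaling, we may normalize the queries as follows. After $j$ queries, the procedure knows orthonormal systems $a_1,\dots,a_j$ and $b_1,\dots,b_j$ with $Ua_l=b_l$. The next query to $U$ is a unit vector orthogonal to the $a_l$, and the next query to $U^\top$ is a unit vector orthogonal to the $b_l$. A redundant query is replaced by any query of this kind.

By invariance of Haar measure and induction on $j$, the restriction $U:\{a_l\}^\perp\to\{b_l\}^\perp$ is, given the history, a uniformly distributed isometry. The next answer is therefore uniform on the unit sphere of a subspace of codimension $j$. In particular:

$(*)$ The inner product of an answer with any bounded vector determined before that answer tends to zero.

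*The vectors $U^ke$ are asymptotically orthonormal.* We show by induction that $\langle e,U^ke\rangle\to0$ for every $k\ge1$. Consider the procedure that queries $e,Ue,\dots,U^{k-1}e$. By the induction hypothesis, the Gram matrix of these vectors tends to the identity. The last normalized query therefore differs from $U^{k-1}e$ by a vector tending to zero. Now $(*)$ gives $\langle e,U^ke\rangle\to0$.

*Each query uncovers at most one more power of $U$.* For an arbitrary procedure, let $V_j=\operatorname{span}\{e,a_l,b_l:l\le j\}$. We prove two statements by induction on $j$.

$(A_j)$ $\Pi_{V_j}U^ke\to0$ for every $k>j$.

$(B_j)$ $\langle h,U^ke\rangle\to0$ for every $k>j$ and every bounded vector $h$ determined by the history after $j$ queries.

Statement $(A_0)$ was just proved.

Assume $(A_j)$. Given the history, the law of $U$ is invariant under $U\mapsto OUO^\top$ for every orthogonal $O$ that fixes $V_j$ pointwise. This map sends $U^ke$ to $OU^ke$. So the component of $U^ke$ in $V_j^\perp$ is rotationally invariant in a space of dimension at least $n-2j-1$, and it has norm at most one. Its inner product with $h$ tends to zero, which proves $(B_j)$.

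Next, let $a$ be query number $j+1$, let $f=U^{\pm1}a$ be its answer, and put $V'=V_j+\mathbb Ra$. Fix $k>j+1$. Applying $(B_j)$ to an orthonormal basis of $V'$ gives $\Pi_{V'}U^ke\to0$. Applying it to $a$ gives

$$\langle f,U^ke\rangle=\langle a,U^{k\mp1}e\rangle\to0 .$$

By $(*)$, $\Pi_{V'}f\to0$. Since $\|f\|=1$ and $V_{j+1}=V'+\mathbb Rf$, statement $(A_{j+1})$ follows.

*Conclusion.* The series $\xi=\sqrt{1-q^2}\sum_{k\ge0}q^kU^ke$ converges uniformly in $n$ and $U$. Let $\xi'$ be its part with $k>M$. Asymptotic orthonormality gives

$$\|\xi\|\to1,\qquad\|\xi'\|\to q^{M+1},\qquad\langle\xi,\xi'\rangle\to q^{2(M+1)} .$$

On the event $\|h\|\le3$, statement $(B_M)$ gives $\langle h,\xi'\rangle\to0$. Hence

$$\|\xi-h\|\ge\frac{\langle\xi-h,\xi'\rangle}{\|\xi'\|}=q^{M+1}-o(1).$$

On the event $\|h\|>3$, we have $\|\xi-h\|\ge2-o(1)$. □

## B Proof of Lemma 4.2

We use two published results. For every $k\ge1$, one can pass from $w$ to a point $w'$ with

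$$\Phi(w')-\Phi(\bar w)=\mathcal O\big(K_1\|w-\bar w\|^2/k^2\big)$$

using $k$ evaluations of $\nabla\phi_1$. In case (a) this also takes $k$ resolvents of $\partial\phi_2$ [2, Theorem 4.4]. In case (b) it takes $k\lceil\sqrt{K_2/K_1}\rceil$ evaluations of $\nabla\phi_2$ instead [8, Corollary 2.1].

Set $K_2=K_1$ in case (a). Suppose that the objective is $\kappa$-strongly convex with $\kappa\le2K_1$. The two results then reduce the distance to its minimizer by any fixed factor with $\mathcal O(\sqrt{K_l/\kappa})$ calls to the oracle of $\phi_l$, for $l=1,2$.

*Recursive regularization.* Put $\delta=\|w-\bar w\|/35$; this number is used only in the analysis. Let $k$ be the least integer with $2^k\ge K_1$. First compute $w^0$ with $\|w^0-\bar w\|\le\delta$. Then apply the recursion of Lemma 4.6 with $T_0=\partial\Phi$ and $\mu=1$. Absorb the added quadratics into $\phi_1$, whose smoothness constant stays at most $3K_1$.

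By (14), reducing the distance by a factor of four at each stage ensures that $\|w^j-\bar w^j\|\le4^{-j}\delta$ for all $j\le k$. The number of calls to oracle $l$ is

$$\sum_{j\le k}\mathcal O\big(\sqrt{K_l/2^j}\big)=\mathcal O\big(\sqrt{K_l}\big).$$

At the end, $K_1\|w^k-\bar w^k\|\le\delta$, and $\partial\Phi(\bar w^k)$ contains a vector of norm at most $3\delta$.

*The final step.* With the original $\phi_1$, define the $K_1$-strongly convex function

$$\Gamma:=\phi_2+\langle\nabla\phi_1(w^k),\cdot\rangle+\frac{K_1}2\|\cdot-w^k\|^2 .$$

Then $\partial\Gamma=\partial\Phi+\zeta$, where

$$\zeta(w')=K_1(w'-w^k)-\nabla\phi_1(w')+\nabla\phi_1(w^k).$$

Co-coercivity of $\nabla\phi_1$ gives $\|\zeta(w')\|\le K_1\|w'-w^k\|$. Thus $\partial\Gamma(\bar w^k)$ contains a vector of norm at most $4\delta$, and the minimizer of $\Gamma$ lies within $5\delta/K_1$ of $w^k$.

We now find a point $\tilde w$ and a subgradient of $\Gamma$ at $\tilde w$ of norm at most $\delta$. In case (a), one resolvent minimizes $\Gamma$ exactly. In case (b), apply part (a) to the smooth function $\Gamma/K_1$, with zero non-smooth part, starting from $w^k$. This takes $\mathcal O(\sqrt{K_2/K_1})$ evaluations of $\nabla\phi_2$ and no further evaluation of $\nabla\phi_1$.

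In both cases $\|\tilde w-w^k\|\le6\delta/K_1$. Subtracting $\zeta(\tilde w)$ from the subgradient gives $v\in\partial\Phi(\tilde w)$ with

$$\|v\|\le7\delta=\tfrac15\|w-\bar w\| .$$

Finally, strong convexity gives $\|\tilde w-\bar w\|\le\|v\|$. Hence $\|\tilde w-w\|\ge\frac45\|w-\bar w\|$, which is the remaining inequality. □
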